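# The Minimax Regret of Model-free Reinforcement Learning in Average-reward Problems with Continuous States

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free methods are meant for problems whose value function is simple although their dynamics are not. We determine the price of learning in this situation for infinite-horizon average-reward problems on $[0,1]^d$. The only assumption is that some $\beta$-Hölder function satisfies the Bellman inequality. This covers Markov Decision Processes (MDPs) and zero-sum games in which the opponent's actions are hidden.

We prove that the minimax regret is $T^{(d+2\beta)/(d+3\beta)\pm o(1)}$. The exponent is strictly larger than the familiar nonparametric exponent $(d+\beta)/(d+2\beta)$. It is exactly what the $S^{1/3}T^{2/3}$ rate of Optimistic Q-learning (Wei et al., 2020) becomes on a grid. The lower bound holds for weakly communicating MDPs, and also for games with two actions per player in which the Bellman *equation* has a Hölder solution. The upper bound is attained by restarting the textbook actor-critic rule, with no exploration bonus, importance weights or mixing assumption.

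## 1. Introduction

A reinforcement learning agent can estimate the dynamics of its environment, or it can work directly with values and policies. The second, *model-free*, approach is most attractive when the state space is continuous. The dynamics may then be too irregular to estimate while a smooth value function still exists.

Wei et al. (2020) gave the first model-free regret bound for weakly communicating average-reward MDPs. With $S$ states, $A$ actions and bias span $H$, their Optimistic Q-learning has regret $\tilde O(H(SA)^{1/3}T^{2/3})$, where $\tilde O$ hides logarithms. They named nonparametric problems as a reason to study model-free methods, and asked whether such methods can be information-theoretically optimal.

Later work improved $T^{2/3}$ to $\sqrt T$ (Zhang & Xie, 2023). That improvement uses the fact that all visits to a state-action pair sample the same transition law. This fails once a "state" is a cell of a continuous space with irregular dynamics.

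We show that in the continuous setting the rate $S^{1/3}T^{2/3}$ is the right one. Suppose only that a $\beta$-Hölder function certifies, through the Bellman inequality, that average reward $J$ is attainable. Our main result (Theorem 6) is that the minimax regret against $J$ is
$$T^{\nu\pm o(1)},\qquad \nu=\frac{d+2\beta}{d+3\beta}.$$

The exponent can be read as follows. At accuracy $\epsilon$ there are $\epsilon^{-d/\beta}$ cells, and learning the best action in one cell takes $\epsilon^{-2}$ steps. In a contextual bandit each cell is learned once. We construct environments in which every algorithm must relearn a typical cell about $1/\epsilon$ times.

For the upper bound (Section 4) we analyze the actor-critic rule of Sutton & Barto (1998, Section 6.6). It adds a multiple of the temporal-difference error to one value and to one softmax preference. With restarts, this rule has regret $\tilde O((H^2SA)^{1/3}T^{2/3})$, even when the observed states are not Markov. Without restarts it has regret $\tilde O((H^2SA)^{1/4}T^{3/4})$.

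**Table 1.** Regret bounds. The continuous rows take $\beta=1$ and a fixed finite action set.

| States | Result | Regret | Comment |
|---|---|---|---|
| Finite | Optimistic Q-learning (Wei et al., 2020) | $\tilde O(H(SA)^{1/3}T^{2/3})$ | MDP |
| | UCB-AVG (Zhang & Xie, 2023) | $\tilde O(HS^5A^2\sqrt T)$ | MDP |
| | Actor-critic (**this work**) | $\tilde O((H^2SA)^{1/3}T^{2/3})$ | Bellman inequality only |
| $[0,1]^d$ | Q-learning (Song & Sun, 2019; Sinclair et al., 2019) | $\tilde O(T^{\frac{d+1}{d+2}})$ | episodic MDP |
| | UCCRL (Ortner & Ryabko, 2012) | $\tilde O(T^{\frac{2d+1}{2d+2}})$ | MDP with a smooth model |
| | Actor-critic (**this work**) | $\tilde O(T^{\frac{d+2}{d+3}})$ | Bellman inequality only |
| | Lower bound (**this work**) | $T^{\frac{d+2}{d+3}-o(1)}$ | same class, all algorithms |

## 2. Related Work

For finite average-reward MDPs, the minimax regret is attained by a model-based method (Boone & Zhang, 2024). Model-free $\sqrt T$ bounds are due to Zhang & Xie (2023) and, under an additional assumption, Agrawal & Agrawal (2024). Dong et al. (2022) analyze discounted optimistic Q-learning on non-Markov agent states and obtain a $T^{4/5}$ bound plus an approximation term.

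With continuous states, $(d+\beta)/(d+2\beta)$ is the minimax exponent for contextual bandits (Rigollet & Zeevi, 2010). Episodic Q-learning on metric spaces attains the bandit exponent (Song & Sun, 2019; Sinclair et al., 2019). For average reward, Ortner & Ryabko (2012) assume Hölder rewards, Hölder transitions and bounded span, and obtain the exponent $(2d+\beta)/(2d+2\beta)$. Their assumptions imply ours, and our exponent is smaller whenever $d>\beta$.

Wei et al. (2017) study average-reward games with observed opponent actions. For finite episodic games with hidden actions, Tian et al. (2021) prove a bound that scales as $(SA)^{1/3}T^{2/3}$. Rates of order $\sqrt T$ in finite episodic problems were later obtained by Appel & Kosoy (2025) and Liu et al. (2026).

The bounds of Wei et al. (2020) and Tian et al. (2021) are the closest precedents for our upper bound, and they already suggest the exponent $\nu$. We know of no earlier lower bound for our class that exceeds the bandit exponent.

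The actor-critic architecture goes back to Barto et al. (1983). Konda & Borkar (1999) prove asymptotic convergence for modified versions. We know of no earlier regret bound for the rule studied here. One factor of our potential function resembles the log-barrier divergence of Wei & Luo (2018), which also underlies the second algorithm of Wei et al. (2020).

## 3. Preliminaries

The state space is $[0,1]^d$ with the maximum norm. The learner has $A\ge2$ actions, and an opponent has a finite action set $\mathcal B$.

At time $t$ the learner sees $x_t$ and draws $a_t$. Simultaneously the opponent chooses $b_t$, using any rule that depends on the past. The reward $r_t\in[0,1]$ and the next state $x_{t+1}$ are drawn from an unknown law determined by $(x_t,a_t,b_t)$. The learner sees $r_t$ but not $b_t$. An MDP is the case $|\mathcal B|=1$.

For a function $q(x,a,b)$, let
$$v_q(x)=\max_{\pi\in\Delta_A}\min_{b\in\mathcal B}\sum_a\pi(a)\,q(x,a,b),$$
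where $\Delta_A$ is the simplex. In an MDP this is $\max_a q(x,a)$. Fix $\beta\in(0,1]$ and $L\ge1$.

**Definition 3.1.** A pair $(J,q)$ with $J\in[0,1]$ is a *Hölder subsolution* if $|q(x,a,b)-q(y,a,b)|\le L\|x-y\|^\beta$ and
$$J+q(x,a,b)\le \mathbb E\big[r+v_q(x')\mid x,a,b\big]\tag{1}$$
for all $x,y,a,b$. It is a *Hölder solution* if (1) always holds with equality.

For a subsolution, the policy attaining $v_q$ earns average reward at least $J$. For a solution, $J$ is the optimal gain of the MDP or the value of the game. No smoothness of the rewards or transitions is assumed. The learner knows $d,\beta,L,T$, but not $J$ or $q$. Its regret is
$$R_T=\sum_{t=1}^T(J-r_t).$$

Our algorithm sees the state only through a finite observation $s_t\in[S]$, which need not be Markov. Let $\mathcal F_t$ contain everything determined before $a_t$ is drawn, including $x_t$ and $b_t$. Write $\mathbb E_{t,a}$ for expectation given $\mathcal F_t$ when action $a$ is taken.

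**Definition 3.2.** A *certificate of span* $H\ge1$ consists of a number $J\le1$, a function $h:[S]\to[0,H]$ and a policy $\pi:[S]\to\Delta_A$ such that, almost surely for every $t$,
$$\sum_a\pi(a|s_t)\,\mathbb E_{t,a}\big[r_t+h(s_{t+1})\big]\ge J+h(s_t).\tag{2}$$

In a finite weakly communicating MDP, the optimal gain, a shifted optimal bias and a greedy policy form a certificate.

## 4. Actor-Critic without Bonuses

Given an accuracy $\epsilon$ and a confidence level $\delta\in(0,1)$, set
$$\iota=\ln\frac{6ST^2}{\delta},\qquad \kappa=\frac{\epsilon}{H},\qquad \alpha=\frac{\epsilon^2}{AH\iota}.$$

> **Algorithm 1.** Actor-Critic$(\rho,\gamma)$
>
> Initialize $\theta(s,a)=0$ and $V(s)=0$. At each step:
> 1. Draw $a_t$ with probability proportional to $e^{\theta(s_t,a)}$. Observe $r_t$ and $s_{t+1}$.
> 2. Let $\Delta_t=r_t-\rho+\gamma V(s_{t+1})-V(s_t)$.
> 3. Add $\kappa\Delta_t$ to $\theta(s_t,a_t)$, and add $\alpha\Delta_t$ to $V(s_t)$.

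The number $\rho$ is a target for the average reward. With $\gamma=1$, Algorithm 1 meets any target slightly below $J$. Algorithm 2 searches for such a target from above.

> **Algorithm 2.** Actor-Critic with restarts
>
> Set $B=4\epsilon T$ and $U=1$. In each period $2^j\le t<2^{j+1}$, for $j=0,1,\dots$, repeat:
> 1. Let $\rho=U-(B+1)2^{-j}$, and start a fresh run of Actor-Critic$(\rho,1)$.
> 2. Stop the run when its shortfall $\sum_t(\rho-r_t)$ exceeds $B$, or when the period ends.
> 3. In the first case the run has *failed*. Set $U\leftarrow\rho$.

The algorithm stores $O(SA)$ numbers and changes two table entries per step between restarts.

**Theorem 1.** *Suppose there is a certificate $(J,h,\pi)$ of span $H$. With $\epsilon=(H^2SA\iota/T)^{1/3}$, Algorithm 2 satisfies, with probability at least $1-\delta$,*
$$R_T\le 14\,(H^2SA\iota)^{1/3}\,T^{2/3}\log_2(2T).$$

One can replace the restarts by an artificial discount, as Wei et al. (2020) do for Q-learning. After adding $1/(1-\gamma)$ to $V$, Actor-Critic$(1,\gamma)$ is exactly the rule of Sutton & Barto (1998), with values initialized at $1/(1-\gamma)$.

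**Theorem 2.** *Under the same assumption, with $\epsilon=(H^2SA\iota/T)^{1/4}$, a single run of Actor-Critic$(1,1-\kappa)$ satisfies $R_T\le10\,(H^2SA\iota)^{1/4}T^{3/4}$ with probability at least $1-\delta$.*

### 4.1 Proof sketch of Theorems 1 and 2

Both bounds are trivial if $\epsilon>1/2$, so assume $\epsilon\le1/2$. Then $\epsilon\ge H^2/T$, and hence $1/T\le\kappa\le1/2$. Write $\theta_t,V_t$ for the tables before step $t$ of a run. Full proofs are in Appendix A.

The first lemma puts the certificate in exponential form, at a cost of $4\epsilon$ in the gain.

**Lemma 3.** *Suppose $J\ge4\epsilon$. Let $\tilde\pi=(1-\kappa)\pi+\kappa/A$ and $g=-\kappa^{-1}\ln(1-\kappa h)$. Then $0\le g\le2H$, and*
$$\sum_a\tilde\pi(a|s_t)\,\mathbb E_{t,a}\,e^{-\kappa\left(r_t-J+4\epsilon+g(s_{t+1})-g(s_t)\right)}\le1 .$$

The second lemma shows that the critic stays optimistic without a bonus.

**Lemma 4.** *Suppose $W:[S]\to(-\infty,0]$ satisfies, at every step of a run of length at most $T$,*
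$$\sum_a\tilde\pi(a|s_t)\,\mathbb E_{t,a}\,e^{-\kappa\left(r_t-\rho+\gamma W(s_{t+1})-W(s_t)\right)}\le e^{-\kappa\epsilon}.\tag{3}$$
*Then with probability at least $1-\delta/T$, the inequality $V\ge W-\epsilon$ holds initially and after every update.*

The key fact is that the probability of action $a$, multiplied by $e^{-\theta(s,a)}$, does not depend on $a$. The expected change of $\sum_a\tilde\pi(a|s)e^{-\theta(s,a)}$ is therefore governed by how $\tilde\pi$ performs, however rarely its actions are played.

The last lemma converts a lower bound on the critic into a lower bound on the reward.

**Lemma 5.** *After $n$ steps of a run,*
$$\sum_{t=1}^n\big(\rho+(1-\gamma)V_t(s_t)-r_t\big)=\gamma V_{n+1}(s_{n+1})-\frac1\alpha\sum_sV_{n+1}(s)-\gamma\alpha\sum_{t=1}^n\Delta_t\mathbf 1[s_{t+1}=s_t].$$

Together the lemmas show that, with high probability, a run with $\rho\le J-5\epsilon$ does not fail. A failed run costs at most $B+1$. It also lowers $U$ by enough to recover that cost over the steps already taken.

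## 5. $T^{\nu}$ Regret for Continuous States

Recall that $\nu=(d+2\beta)/(d+3\beta)$.

**Theorem 6.** *Fix $d\ge1$, $\beta\in(0,1]$, $A\ge2$ and $L\ge1$.*

*(a) Run Algorithm 2 with $H=L$ on a uniform grid with $\lceil(LT/A)^{1/(d+3\beta)}\rceil$ cells per side. For every environment with a Hölder subsolution and every opponent, with probability at least $1-\delta$,*
$$R_T=\tilde O\big(A^{1-\nu}(LT)^{\nu}\big).$$

*(b) There is $C=C(d,\beta)$ such that, for all sufficiently large $T$, every algorithm has*
$$\mathbb E[R_T]\ge T^{\nu}e^{-C\sqrt{\ln T}}$$
*on some instance of each of the following kinds:*

1. *a game with $|\mathcal B|=2$ that has a Hölder solution;*
2. *a weakly communicating MDP that has a Hölder subsolution whose $J$ is the optimal gain.*

In (b)(2), weakly communicating means that a finite set of states is closed and communicating, and every other state enters it in one step.

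**Comparisons.** Part (b) places no restriction on memory or computation, so it also limits finite-state guarantees. Suppose an algorithm had regret $\tilde O(S^aT^b)$ under Definition 3.2, for fixed $A$ and $H$. Running it on a grid would give the exponent $1-(1-b)\beta/(ad+\beta)$. Theorem 6 therefore forces
$$(1-b)(d+3\beta)\le ad+\beta .$$
The pair $(a,b)=(\tfrac13,\tfrac23)$ gives equality. Under Definition 3.2, neither exponent in $S^{1/3}T^{2/3}$ can be lowered without raising the other.

### 5.1 A hierarchy of decoys

The opponent will present a long sequence of two-armed bandit problems, placing many of them at the same location. Only one problem per location can be tied to the fixed optimal policy. The rest are decoys.

A decoy can be placed wherever the true value is lower than the opponent makes it appear. Reusing locations many times thus needs many value levels, whereas smoothness allows nearby locations only a few. We reconcile these requirements by nesting the decoys, so that whole sequences of problems can be decoys at every spatial scale.

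Choose integers $D\ge1$ and $w$ with $w^\beta\ge2$, and set
$$m=w^d,\qquad k=\Big\lfloor \frac{w^\beta}{2}\Big\rfloor,\qquad c=\frac1{72wkm},$$
$$\zeta_\ell=c\,(4w)^{-\beta\ell},\qquad \zeta=\zeta_D,\qquad n_0=\Big\lceil\frac1{8\zeta^2}\Big\rceil .$$
Then
$$k\le m/2,\qquad (k+1)\zeta_{\ell+1}\le\zeta_\ell .\tag{4}$$
Throughout, $i$ ranges over $\{0,\dots,k-1\}$ and $j$ over $[m]$. Learner actions beyond the second act as copies of action 2.

**The game.** Consider the $m$-ary tree of depth $D$, and write $uj$ for the $j$-th child of $u$. A game is specified by an injection $\sigma_u:\{0,\dots,k-1\}\to[m]$ for each inner node $u$ and an action $a_u\in\{1,2\}$ for each leaf $u$.

Let $h(\text{root})=0$. For an inner node $u$ of depth $\ell$, let
$$h(uj)=\begin{cases}h(u)-i\,\zeta_{\ell+1}&\text{if }j=\sigma_u(i),\\ h(u)-k\,\zeta_{\ell+1}&\text{if $j$ is not in the image of }\sigma_u.\end{cases}$$

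Each node owns the positions listed below. At each position, only one player's action matters. Every reward is Bernoulli with mean $1/2$ plus a *payment*, which is zero unless stated. The *entry* of an inner node $u$ is $\mathsf S(u,0)$, and the entry of a leaf $u$ is $\mathsf L(u)$.

| Position | Mover | Action 1 | Action 2 |
|---|---|---|---|
| selector $\mathsf S(u,i)$ | opponent | go to $\mathsf G(u,i,1)$ | go to $\mathsf S(u,i+1)$, payment $\zeta_{\ell+1}$ |
| gate $\mathsf G(u,i,j)$ | learner | go to $\mathsf D(u,i,j)$ | go to $\mathsf G(u,i,j+1)$ |
| door $\mathsf D(u,i,j)$ | opponent | admit: go to the entry of $uj$ | refuse: go to $\mathsf E(u,i,j)$ |
| leaf $\mathsf L(u)$ | learner | go to $\mathsf E(u,1)$ | go to $\mathsf E(u,2)$ |
| exit $\mathsf E$ | opponent | go to the root's entry, payment $e(\mathsf E)$ | go to the root's entry |

At the last selector ($i=k-1$) and the last gate ($j=m$), action 2 acts as action 1. The exit payments are nonpositive:
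$$e(\mathsf E(u,i,j))=h(u)-i\zeta_{\ell+1}-\zeta\,\mathbf 1[j\ne\sigma_u(i)],$$
$$e(\mathsf E(u,a))=h(u)-\zeta\,\mathbf 1[a\ne a_u].$$

Play starts at the root's entry. A *round* runs from there through the next exit, and has at most $\Lambda=D(k+m+1)+2$ steps.

**Trials and scripts.** A *trial* of depth $\ell\le D$ is a sequence $\omega=((i_1,j_1),\dots,(i_\ell,j_\ell))$. It is located at the node $j_1\cdots j_\ell$. Write $\omega(i,j)$ for its extensions.

A *script* assigns an injection $\sigma_\omega:\{0,\dots,k-1\}\to[m]$ to each trial of depth less than $D$, and an action $a_\omega\in\{1,2\}$ to each trial of depth $D$.

The empty trial is *genuine*. If $\omega$ is genuine, so is each $\omega(i,\sigma_\omega(i))$. All other trials are *decoys*. By injectivity, each node carries at most one genuine trial.

A script determines a game. A node $u$ takes $\sigma_u$ or $a_u$ from its genuine trial if it has one, and takes a fixed default otherwise.

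**The opponent.** For each trial of depth $D$, the opponent counts the completed rounds that have entered it. These counters define three notions.

- A trial of depth $D$ is *finished* when its counter reaches $n_0$. A shallower trial $\omega$ is finished when all $k$ trials $\omega(i,\sigma_\omega(i))$ are.
- The *phase* of an unfinished shallower trial $\omega$ is the least $i$ for which $\omega(i,\sigma_\omega(i))$ is unfinished.
- The trial $\omega(i,j)$ is *open* if it is unfinished and $j\notin\{\sigma_\omega(0),\dots,\sigma_\omega(i-1)\}$.

Every round begins by entering the empty trial. On entering a trial $\omega$ at an inner node $u$, the opponent advances through the selectors to the phase $i$ of $\omega$ and then moves to the gates. At the door $\mathsf D(u,i,j)$ it admits the learner exactly when $\omega(i,j)$ is open. The round then enters that trial.

A round is *good* if it enters a trial $\omega$ of depth $D$ and the learner plays $a_\omega$ there. Otherwise it is *bad*. Let $P$ be the total selector payment in the round. At the exit, the opponent randomizes so that the mean payment is
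$$-P-\zeta\,\mathbf 1[\text{the round is bad}].\tag{5}$$
When the empty trial finishes, all counters are reset to zero.

### 5.2 Proof sketch of Theorem 6

For (a), a Hölder subsolution yields a certificate on a grid of side $1/n$, with a loss of $2Ln^{-\beta}$ in the gain. Theorem 1 then applies.

For (b), draw all entries of the script independently and uniformly. A mixture of Bernoulli laws is Bernoulli, so the learner's observations can be generated from the script and (5) alone. These rules treat genuine trials and decoys alike.

To end a phase, the learner must finish one particular child trial, and it cannot recognize that trial beforehand. Each level of the tree therefore multiplies the required number of rounds by order $km$. Meanwhile a constant fraction of the rounds are bad, and each bad round costs $\zeta$. Taking $D\approx\sqrt{\ln T}$ makes all overheads subpolynomial. Full proofs are in Appendix B.

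### 5.3 Auxiliary Lemmas

The first two lemmas hold for every script.

**Lemma 7.** *The payment (5) lies in $[e(\mathsf E),0]$, where $\mathsf E$ is the exit reached. Hence the opponent's rule can be implemented.*

**Lemma 8.** *The game can be realized on $[0,1]^d$ with a Hölder solution having $J=1/2$ and $L=1$. The game together with its opponent can also be realized as a weakly communicating MDP on $[0,1]^d$, with optimal gain $1/2$ and a Hölder subsolution having $J=1/2$ and $L=1$. The placement of states does not depend on the script.*

The next two lemmas concern a random script and an arbitrary learner, who may also see the counters. Fix $n$. Stop after $n$ rounds, or after the round in which the empty trial finishes if that comes first. All events and counts refer to this stopped process. Let $N_\omega$ be the number of rounds that enter $\omega$.

**Lemma 9.** *For every trial $\omega$ of depth $\ell$,*
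$$\Pr[\omega\text{ finishes}]\le\frac{\mathbb E[N_\omega]}{n_0\,(km/4)^{D-\ell}} .$$

**Lemma 10.** *For every trial $\omega$ of depth $D$, the expected number of good rounds that enter $\omega$ is at most $\frac34\mathbb E[N_\omega]$.*

## 6. Conclusions

When a smooth Bellman subsolution is the only structure available, the minimax exponent of average-reward learning is $(d+2\beta)/(d+3\beta)$, and a very simple model-free rule attains it. A factor $e^{O(\sqrt{\ln T})}$ separates our two bounds.

One natural subclass remains open. For MDPs with a Hölder *solution*, our upper bound applies but our lower bound does not, because the decoys use slack in (1). The exponent for that subclass lies between $(d+\beta)/(d+2\beta)$ and $\nu$. We have also not treated $\beta>1$ or unknown smoothness.

## A. Omitted Proofs in Section 4

### A.1 Proof of Lemma 3

Since $\kappa h\le\epsilon\le1/2$, we have $0\le g\le2h\le2H$.

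Write $\tilde{\mathbb E}=\sum_a\tilde\pi(a|s_t)\mathbb E_{t,a}$, and abbreviate $h=h(s_t)$ and $h'=h(s_{t+1})$. By (2) and $r_t+h'\ge0$,
$$\tilde{\mathbb E}[r_t+h']\ge(1-\kappa)(J+h)\ge J+h-\kappa(1+H).$$
Using $e^{-\kappa r_t}\le1-\kappa r_t+\kappa^2/2$, we get
$$\begin{aligned}
\tilde{\mathbb E}\big[e^{-\kappa r_t}(1-\kappa h')\big]
&\le1-\kappa\,\tilde{\mathbb E}[r_t+h']+\kappa^2(H+\tfrac12)\\
&\le(1-\kappa h)-\kappa(J-4\epsilon)\\
&\le(1-\kappa h)\,e^{-\kappa(J-4\epsilon)} .
\end{aligned}$$
The second line uses $\kappa(2H+\frac32)\le4\epsilon$. The third uses $J\ge4\epsilon$ and $0<1-\kappa h\le1$. Substituting $1-\kappa h=e^{-\kappa g}$ gives the claim. ∎

### A.2 Proof of Lemma 4

Let $\eta=\kappa/(A\alpha)=\iota/\epsilon$. The updates preserve the identity $\frac1A\sum_a\theta_t(s,a)=\eta V_t(s)$. Since $\tilde\pi\ge\kappa/A$, the AM–GM inequality gives
$$\sum_a\tilde\pi(a|s)e^{-\theta_t(s,a)}\ge\kappa e^{-\eta V_t(s)},\qquad \Big(\sum_ae^{\theta_t(s,a)}\Big)^{-1}\le e^{-\eta V_t(s)} .\tag{6}$$

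Define
$$M_t=1+\sum_se^{\eta W(s)}\sum_a\tilde\pi(a|s)e^{-\theta_t(s,a)},$$
and let $u_t=W-V_t$ and $\bar u_t=\max\{0,\max_su_t(s)\}$. Then $M_1\le2S$, and (6) gives
$$M_t\ge\kappa e^{\eta\bar u_t}.\tag{7}$$

Fix $t$, and put $s=s_t$ and $y=\bar u_t-u_t(s)\ge0$. Because $\gamma u_t(s_{t+1})\le\bar u_t$,
$$\Delta_t\ge r_t-\rho+\gamma W(s_{t+1})-W(s)-y .$$
Hence (3) implies
$$\sum_a\tilde\pi(a|s)\,\mathbb E_{t,a}e^{-\kappa\Delta_t}\le e^{\kappa(y-\epsilon)}.$$

The update multiplies $e^{-\theta_t(s,a_t)}$ by $e^{-\kappa\Delta_t}$ and changes no other term of $M_t$. Averaging over the softmax choice of $a_t$, and then using (6) and (7),
$$\begin{aligned}
\mathbb E[M_{t+1}-M_t\mid\mathcal F_t]
&=\frac{e^{\eta W(s)}}{\sum_ae^{\theta_t(s,a)}}\Big(\sum_a\tilde\pi(a|s)\,\mathbb E_{t,a}e^{-\kappa\Delta_t}-1\Big)\\
&\le e^{\eta u_t(s)}\big(e^{\kappa(y-\epsilon)}-1\big)_+\\
&\le\frac{M_t}{\kappa}\,e^{-\eta y}\big(e^{\kappa(y-\epsilon)}-1\big)_+ .
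\end{aligned}$$
The last expression vanishes for $y\le\epsilon$. For $y>\epsilon$, the inequality $\kappa\le\eta$ bounds it by $M_te^{-\iota}/\kappa\le M_t/T$.

Thus $M_t(1+1/T)^{-(t-1)}$, stopped at the end of the run, is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\delta/T$ we have $M_t\le6ST/\delta$ throughout the run. On this event, (7) and $\kappa\ge1/T$ give
$$e^{\eta\bar u_t}\le\frac{6ST^2}{\delta}=e^{\eta\epsilon}.$$
So $\bar u_t\le\epsilon$. ∎

### A.3 Proof of Lemma 5

The critic update gives
$$\sum_{t\le n}\Delta_t=\frac1\alpha\sum_sV_{n+1}(s),\qquad V_t(s_{t+1})=V_{t+1}(s_{t+1})-\alpha\Delta_t\mathbf 1[s_{t+1}=s_t].$$
Now sum the identity
$$\rho+(1-\gamma)V_t(s_t)-r_t=\gamma\big(V_t(s_{t+1})-V_t(s_t)\big)-\Delta_t$$
over $t$, and telescope using $V_1=0$. ∎

### A.4 Proof of Theorem 1

Consider a run with $0\le\rho\le J-5\epsilon$, and condition on the history at its start. By Lemma 3, $W=g-2H$ satisfies (3) with $\gamma=1$. By Lemma 4, with probability at least $1-\delta/T$ we have $V\ge-3H$ throughout the run.

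In Lemma 5, each $V_{n+1}(s)$ has a coefficient in $[-1/\alpha,0]$. Also $|\Delta_t|=|r_t-\rho|\le1$ whenever $s_{t+1}=s_t$. The shortfall is therefore always at most
$$\frac{3SH}{\alpha}+\alpha T\le3\epsilon T+\epsilon T=B,$$
so the run does not fail.

A run with $\rho<0$ cannot fail at all. There are at most $T$ runs. Hence, with probability at least $1-\delta$, every failed run has $\rho>J-5\epsilon$. On this event the final value $U_\ast$ of $U$ is at least $J-5\epsilon$.

Let $U_t$ be the value of $U$ during step $t$. Let $F$ be the number of failures and $K\le\log_2(2T)$ the number of periods. Three facts bound the shortfall against $U_t$:

- A failed run has shortfall at most $B+1$.
- Each period has at most one other run, whose shortfall is at most $B$.
- The differences $U_t-\rho$ sum to at most $B+1$ in each period.

Therefore
$$\sum_t(U_t-r_t)\le(B+1)F+(2B+1)K .$$

A failure at time $t$ lowers $U$ by at least $(B+1)/t$. So $\sum_t(U_t-U_\ast)\ge(B+1)F$. Subtracting gives
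$$\sum_t(U_\ast-r_t)\le(2B+1)K.$$
Since $\epsilon T\ge1$, we conclude that $R_T\le5\epsilon T+9\epsilon TK\le14\epsilon T\log_2(2T)$. ∎

### A.5 Proof of Theorem 2

We may assume $J\ge4\epsilon$, since otherwise $R_T\le4\epsilon T$. Let
$$W=g-2H-\frac{1-J+5\epsilon}{\kappa}\le0.$$
With $\rho=1$ and $\gamma=1-\kappa$,
$$r_t-1+\gamma W(s_{t+1})-W(s_t)=r_t-J+5\epsilon+g(s_{t+1})-g(s_t)+\kappa\big(2H-g(s_{t+1})\big).$$
The last term is nonnegative, so Lemma 3 gives (3). By Lemma 4, with probability at least $1-\delta$, for all $t$,
$$1+\kappa V_t(s_t)\ge J-5\epsilon-3\kappa H=J-8\epsilon .$$

Each update replaces $V(s_t)$ by a convex combination of itself and $r_t-1+\gamma V(s_{t+1})$. So $V$ stays in $[-1/\kappa,0]$, and $|\Delta_t|\le1$ whenever $s_{t+1}=s_t$. Lemma 5 now gives
$$\sum_t(J-8\epsilon-r_t)\le\frac{S}{\alpha\kappa}+\alpha T\le2\epsilon T .$$
Hence $R_T\le10\epsilon T$. ∎

## B. Omitted Proofs in Section 5

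### B.1 Proof of Lemma 7

Suppose a round enters the trial $\omega=((i_1,j_1),\dots,(i_\ell,j_\ell))$ at node $u$. The selector payments up to that point total $P(\omega)=\sum_{p\le\ell}i_p\zeta_p$. By the definition of $h$, we can write $-h(u)=\sum_{p\le\ell}\tau_p\zeta_p$, where $\tau_p\in\{0,\dots,k\}$ is the multiplier used at depth $p$ on the path to $u$. We claim that
$$-P(\omega)=h(u)\ \text{ if $\omega$ is genuine},\qquad -P(\omega)\ge h(u)+\zeta\ \text{ if $\omega$ is a decoy}.\tag{8}$$

If $\omega$ is genuine, then $\tau_p=i_p$ for all $p$.

Otherwise, let $p$ be the length of its shortest prefix that is a decoy, and let $\omega'$ be the genuine prefix of length $p-1$. Then $j_p\ne\sigma_{\omega'}(i_p)$. The round was admitted, so also $j_p\ne\sigma_{\omega'}(i)$ for every $i<i_p$. The game uses $\sigma_{\omega'}$ at the node of $\omega'$, so $\tau_p\ge i_p+1$. The earlier multipliers agree. By (4),
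$$-h(u)-P(\omega)\ge\zeta_p-(k-1)\sum_{p'=p+1}^{\ell}\zeta_{p'}\ge\zeta_\ell\ge\zeta .$$
This proves (8).

The payment (5) is clearly nonpositive. For the lower bound, let $\omega$ be the last trial entered, located at $u$.

*Exit $\mathsf E(u,a)$.* The payment is $-P(\omega)-\zeta\mathbf 1[a\ne a_\omega]$. If $\omega$ is genuine, this equals $e(\mathsf E)$. If $\omega$ is a decoy, it is at least $h(u)\ge e(\mathsf E)$.

*Exit $\mathsf E(u,i,j)$.* The payment is $-P(\omega)-i\zeta_{\ell+1}-\zeta$. In phase $i$ the trial $\omega(i,\sigma_\omega(i))$ is open, so refusal implies $j\ne\sigma_\omega(i)$. If $\omega$ is genuine, the payment therefore equals $e(\mathsf E)$. If $\omega$ is a decoy, it is at least $h(u)-i\zeta_{\ell+1}\ge e(\mathsf E)$. ∎

### B.2 Proof of Lemma 8

**The solution.** At each position, let $v^*$ be the backward-induction value of the total payment until the end of the round. An exit has value $e(\mathsf E)$. We show by induction from the leaves that the entry of each node $u$ has value $h(u)$.

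This is immediate at a leaf. At an inner node of depth $\ell$, put $y_i=h(u)-i\zeta_{\ell+1}$. The door $\mathsf D(u,i,j)$ has value
$$\min\{h(uj),\,e(\mathsf E(u,i,j))\}\le y_i,$$
with equality for $j=\sigma_u(i)$. So $\mathsf G(u,i,1)$ has value $y_i$. Since $y_i=\zeta_{\ell+1}+y_{i+1}$, the selector $\mathsf S(u,i)$ also has value $y_i$. In particular, the entry has value $y_0=h(u)$.

Let $q^*(x,a,b)$ be the payment plus the value $v^*$ of the next position. The root's entry has value $0$, so $v_{q^*}=v^*$. Thus (1) holds with equality at every position, with $J=1/2$.

For $u$ of depth $\ell$, let $I_u=[h(u)-\zeta_\ell,\,h(u)]$. By (4), $I_{uj}\subseteq I_u\subseteq[-c,0]$. Every value of $q^*$ at a position owned by $u$ lies in $I_u$, except that $q^*(\mathsf E,a,2)=0$ at exits.

**The embedding.** Take two subcubes of $[0,1]^d$ of side $1/3$ at distance $1/3$. One holds the exits, and the other holds all remaining positions. In each, assign cubes to nodes recursively, starting with the whole subcube at the root.

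Divide a node's cube into $(4w)^d$ equal parts, and keep those whose grid indices are all odd. There are $(2w)^d\ge m+1$ such parts, and any two are at least one side length apart. Give $m$ of them to the node's children, if it has any.

In one further part, cut an edge into $6km$ equal segments, and give alternate segments to the node's own positions. This is enough, because a node owns at most $3km$ positions in each of the two subcubes.

Consider two different positions in the same subcube, and let their owners have lowest common ancestor $u$ of depth $\ell$. Their segments are at distance at least
$$\frac{(4w)^{-\ell-1}}{3\cdot6km}=c\,(4w)^{-\ell}.$$
For fixed $(a,b)$, their $q^*$ values either both lie in $I_u$ or both equal $0$. So they differ by at most
$$\zeta_\ell=c\,(4w)^{-\beta\ell}\le\big(c\,(4w)^{-\ell}\big)^\beta .$$
Positions in different subcubes are at distance at least $1/3$, and their values differ by at most $c\le1/3$.

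Hence $q^*$, taken constant on each segment, is Hölder with constant $1$. A real function that is Lipschitz on a subset of a metric space extends to the whole space with the same constant (McShane, 1934). Apply this with the metric $\|x-y\|^\beta$ to extend each $q^*(\cdot,a,b)$ to the cube, and clip the result to $[-c,0]$.

**The game on the cube.** Represent each position by the midpoint of its segment. From any other point $x$, move to the root's entry with mean reward $1/2+q^*(x,a,b)$. Then (1) holds with equality everywhere.

**The MDP on the cube.** Represent each pair (position, vector of counters) by its own point in that position's segment, using a fixed rule. There are finitely many pairs.

Consider the pairs reachable from the root's entry with zero counters. At such a pair, the position and the counters determine the current trial, and hence the opponent's mixed action. Use that action to define the MDP's reward law and transition. From every other point of the cube, move to the initial pair with reward $1$.

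Let $q(x,a)=\min_bq^*(x,a,b)$, which is Hölder with constant $1$. Only one player moves at each position, so $\max_aq(x,a)=v^*$ on every segment. At a reachable pair, the right side of (1) is $1/2$ plus an average over $b$ of $q^*(x,a,b)$. This is at least $1/2+q(x,a)$. Elsewhere, the right side of (1) equals $1$. Thus $(1/2,q)$ is a Hölder subsolution.

By (5), no round has positive expected total payment. So the optimal gain is exactly $1/2$.

Finally, from any reachable pair, the learner can end the current round and then always choose the door $j=\sigma_\omega(i)$. Each such round increments a counter. The empty trial therefore finishes eventually, and play returns to the initial pair. So the reachable pairs form a closed communicating class. ∎

### B.3 Proof of Lemma 9

Generate the learner's observations from the script, the learner's random seed, and independent uniform variables for the Bernoulli rewards. At exits use the mean given by (5). This description makes no reference to $h$ or to the opponent's hidden actions.

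We use downward induction on $\ell$. For $\ell=D$, finishing requires $N_\omega=n_0$, so the claim is Markov's inequality.

Let $\ell<D$ and fix $i$. Let $F_i$ be the number of $j$ for which $\omega(i,j)$ finishes. Condition on all the randomness except $\sigma_\omega(i),\dots,\sigma_\omega(k-1)$.

Consider a modified process in which $\omega$, once in phase $i$, remains unfinished and in that phase forever. Stop it by the same rule as the true process. The modified process is determined by the conditioning. The true process agrees with it through the round in which $\omega(i,\sigma_\omega(i))$ finishes, and agrees with it throughout if there is no such round.

Let $j_1,\dots,j_f$ be the indices, in order, of the trials $\omega(i,j)$ that finish in the modified process. They are distinct, and they lie among the $m-i$ values still available for $\sigma_\omega(i)$. Conditionally, $\sigma_\omega(i)$ is uniform on those values. Under the conditioning, therefore,
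$$\Pr[\omega(i,\sigma_\omega(i))\text{ finishes}]=\frac f{m-i}\le\frac{2f}m,$$
$$\mathbb E[F_i]=\sum_{p=1}^f\Big(1-\frac{p-1}{m-i}\Big)\ge\frac f2 .$$

Combining these and removing the conditioning, the probability is at most $\frac4m\mathbb E[F_i]$. The trial $\omega$ finishes only if all $k$ of these events occur. By the induction hypothesis,
$$k\Pr[\omega\text{ finishes}]\le\frac4m\sum_{i,j}\Pr[\omega(i,j)\text{ finishes}]\le\frac4m\cdot\frac{\sum_{i,j}\mathbb E[N_{\omega(i,j)}]}{n_0(km/4)^{D-\ell-1}} .$$
Since $\sum_{i,j}N_{\omega(i,j)}\le N_\omega$, the claim follows. ∎

### B.4 Proof of Lemma 10

Condition on the learner's seed and on all of the script except $a_\omega$. Let $p$ be the posterior probability that $a_\omega=1$, given the observations so far. It is a martingale that starts at $1/2$.

The posterior changes only at the exit of a round that has entered $\omega$. There the reward is Bernoulli, with one of two means in $[1/4,1/2]$ that differ by $\zeta$. If $\mu$ is the predicted mean, Bayes' rule shows that the increment of $p$ has conditional variance
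$$\frac{p^2(1-p)^2\zeta^2}{\mu(1-\mu)}\le\frac{\zeta^2}3 .$$

For $r\le n_0$, let $p_r$ be the posterior just before the $r$-th action taken at the leaf in trial $\omega$. If there is no such action, let $p_r$ be the posterior when the process stops. By orthogonality of martingale increments,
$$\mathbb E\big[(p_r-\tfrac12)^2\big]\le\frac{\zeta^2}3\,\mathbb E[N_\omega].$$

If the $r$-th action is taken, it equals $a_\omega$ with conditional probability at most
$$\tfrac12+|p_r-\tfrac12|\le\tfrac58+2(p_r-\tfrac12)^2 .$$
Summing over $r$, the expected number of good rounds that enter $\omega$ is at most
$$\Big(\frac58+\frac23n_0\zeta^2\Big)\mathbb E[N_\omega].$$
Finally, $n_0\zeta^2\le\frac18+\zeta^2\le\frac3{16}$, which gives the claim. ∎

### B.5 Proof of Theorem 6

**Upper bound.** We may assume $LT\ge A$, since otherwise the bound is trivial. Let $n$ be the number of cells per side, so that $S=n^d$. Let $s_t$ be the cell containing $x_t$, and let $z_s$ be the center of cell $s$.

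The function $v_q$ is Hölder with constant $L$. Hence $h(s)=v_q(z_s)-\min_{s'}v_q(z_{s'})$ takes values in $[0,L]$. Let $\pi(\cdot|s)$ attain $v_q(z_s)$. By (1),
$$\begin{aligned}
\sum_a\pi(a|s_t)\,\mathbb E_{t,a}\big[r_t+v_q(z_{s_{t+1}})\big]
&\ge J+\sum_a\pi(a|s_t)\,q(x_t,a,b_t)-Ln^{-\beta}\\
&\ge J+v_q(z_{s_t})-2Ln^{-\beta}.
\end{aligned}$$
So $(J-2Ln^{-\beta},h,\pi)$ is a certificate of span $L$. Theorem 1 gives, with probability at least $1-\delta$,
$$R_T\le2Ln^{-\beta}T+14\,(L^2n^dA\iota)^{1/3}\,T^{2/3}\log_2(2T).$$
For the stated $n$, both terms are $\tilde O(A^{1-\nu}(LT)^\nu)$.

**Lower bound.** Take
$$D=\big\lceil\sqrt{\ln T}\,\big\rceil,\qquad w=\Big\lceil\big(16\,T^{1/D}\big)^{1/(d+3\beta)}\Big\rceil,\qquad n=\lfloor T/\Lambda\rfloor .$$
For large $T$ we have $w^\beta\ge2$, and so $k\ge w^\beta/4$. Also $n_0\ge2w^{2\beta D}$. Therefore
$$n_0\Big(\frac{km}4\Big)^D\ge2\Big(\frac{w^{d+3\beta}}{16}\Big)^D\ge2T\ge2n .$$

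By Lemma 9, the empty trial finishes within $n$ rounds with probability at most $1/2$. So the stopped process has at least $n/2$ rounds in expectation, and all of them end by time $T$. Each round enters at most one trial of depth $D$. By Lemma 10, the expected number of bad rounds is then at least $n/8$.

By (5), a completed round contributes expected regret $\zeta$ if it is bad and $0$ if it is good. The payments in a final incomplete round total at most $1$. Averaging over the script,
$$\mathbb E[R_T]\ge\frac{\zeta n}8-1 .$$

It remains to estimate $\zeta n$. We have $w\le32\,T^{1/(D(d+3\beta))}$. Hence $\Lambda$ and $1/c$ are $e^{O(\sqrt{\ln T})}$, and
$$\zeta=c\,(4w)^{-\beta D}\ge c\,128^{-D}\,T^{-\beta/(d+3\beta)} .$$
It follows that $\mathbb E[R_T]\ge T^\nu e^{-C\sqrt{\ln T}}$ for a constant $C=C(d,\beta)$ and all large $T$.

Lemmas 9 and 10 allow the learner to see the counters, so this bound holds in both realizations of Lemma 8. In each of them, some fixed script has expected regret at least the average. ∎
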